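# The Price of Decomposing Wide Layers in SDP-based Neural Network Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programs (SDPs) give some of the tightest known certificates for neural networks, but their cost grows quickly with the size of their largest linear matrix inequality (LMI). Xue, Lindemann and Alur used chordal sparsity to make this size independent of depth for the DeepSDP verifier, with no loss of accuracy. Their LMIs still grow with the width. We determine what it costs to go further.

For ReLU networks with $K$ layers of width $n$, a simple decomposition into blocks of size $d$ inflates the certified $L_2$ gain by $O((n/d)^{1/4})$ per layer. We prove that on Gaussian networks every decomposition with polynomially many blocks loses this much, whenever $\log^3(Kn)\lesssim d\lesssim n$. The loss is therefore exponential in the depth.

We then examine two natural remedies. If the decomposition is tailored to the network using $b$ bits per weight, the optimal loss per layer on these networks is $\Theta(2^{-b}(n/d)^{1/4})$, until it reaches a constant. If DeepSDP is strengthened by arbitrary weight-independent quadratic abstractions, the loss is unchanged.

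## I. Introduction

Neural networks are increasingly placed inside feedback loops, where a formal bound on their behavior is needed before they can be trusted. A basic specification of this kind is the $L_2$ gain: given a network $f$, does $\|f(x)\|\le\kappa\|x\|$ hold for all $x$? The DeepSDP framework [2] answers such questions by abstracting each activation with quadratic constraints and solving one large LMI.

Our starting point is Chordal-DeepSDP [1], which replaces this LMI by an equivalent collection of smaller ones, each involving at most three layers. This removes depth as an obstacle. Width remains one, and the authors of [1] identify wide layers as a limitation of their method.

A user would often accept a somewhat weaker bound in exchange for much smaller LMIs, and there are many ways to attempt this trade. One can split layers into groups, add auxiliary variables, choose the blocks after inspecting the weights, or compensate with stronger abstractions. We ask how accurate the best such method can be. Our **contributions** are as follows:

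- We determine the price of small blocks up to a constant per layer. Blocks of size $d$ cost a factor $(n/d)^{1/4}$ at every layer, and these factors multiply (Theorems 1 and 2). The lower bound allows arbitrary auxiliary variables, and it covers networks that repeat the same layers, as unrolled dynamics do.
- We determine how much it helps to adapt the decomposition to the weights. Each bit per weight halves the loss per layer, and this rate is optimal. Regrouping the neurons, or adding a few directions chosen from the weights, leaves the order of the loss unchanged.
- We show that better abstractions do not help. The same loss holds for every weight-independent family of quadratic constraints described by small blocks, even if it couples all neurons in all layers (Theorem 3).

### A. Related Work

SDP relaxations of ReLU networks were developed in [2], [3], [5]. Their chordal structure was observed in [4] and established in [1]. Richer abstractions come from copositivity [11], [12], and the limits of single-neuron linear relaxations are studied in [13].

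Generic ways to shrink an LMI include diagonal dominance [6], block factor-width-two matrices [7], and data-dependent changes of basis [8]. Recent verifiers select second-order cone couplings [9], or group neurons according to their weights [10]. Our upper bound uses the cone of [7].

Fawzi [16] and Averkov [17] proved that a positive semidefinite cone has no exact description by smaller ones. Closest to our work are the lower bounds of Fawzi [18] and of Song and Parrilo [19] for approximate descriptions. They concern one cone and an approximation fixed in advance, and [19] notes that data-dependent approximations might do better. We need an estimate of their type that is sharp in $d$ and holds beyond positive semidefinite forms (Lemma 3). The main new points are that the loss compounds through a nonlinear network, and that it persists under adaptation. Lower bounds on the total size of SDPs for constraint satisfaction [20], [21] address a different regime, since here a small SDP is available and only its block size is at issue.

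The proof of Lemma 3 borrows several ideas. These are cone factorizations [15], their rescaling [24], hypercontractivity as used in [18], [19], nets of exponential size [25], and pseudo-calibration [22]. The last was applied to extended formulations in [23]. Dyadic noise scales also appear in [21].

## II. Background and Problem Formulation

We consider ReLU networks with $K\ge2$ layers, weights $W_k\in\mathbb R^{n\times n}$ and zero biases:
$$u_k=W_kx_k,\qquad x_{k+1}=\max(u_k,0)\quad(k<K),\qquad f(x_1)=u_K .$$
Let $N=Kn$ and $\mathbf z=\mathrm{vcat}(x_1,\dots,x_K,1)$. The network has *period* $K_0$ if $K_0$ divides $K$ and $W_{k+K_0}=W_k$. Every network has period $K$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{off}(M)$ for $M$ with its diagonal set to zero. The letters $c,C$ denote positive absolute constants, and $C$ may change from line to line.

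### A. Gain Verification with DeepSDP

A *neuron-wise quadratic constraint* (QC) is a polynomial of degree at most two in scalars $(u,x)$ that is nonnegative whenever $x=\max(u,0)$. Write its leading part as $\alpha u^2+2\beta ux-tx^2$. Letting $u\to\pm\infty$ gives $\alpha\ge0$ and $\alpha+2\beta\ge t$.

Let $\gamma$ be a choice of one such QC for each hidden neuron. This includes the sector-bounded abstraction of [1]. Define $Z(\gamma)\in\mathbb S^{N+1}$ by
$$\mathbf z^\top Z(\gamma)\mathbf z=\|u_K\|^2-\kappa^2\|x_1\|^2+(\text{sum of the chosen QCs}).$$
If $Z(\gamma)\preceq0$, then $f$ has gain at most $\kappa$. Let $\kappa_{\rm sdp}(W)$ be the infimum of the gains certified in this way.

Collect the coefficients $\alpha,\beta,t$ of the neurons $(u_k,x_{k+1})$ in diagonal matrices $A_k,B_k,T_{k+1}$. Set $T_1=\kappa^2I$, $A_K=T_{K+1}=I$ and $B_K=0$. The quadratic part of $-\mathbf z^\top Z(\gamma)\mathbf z$ is then
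$$\sum_{k=1}^K\big(x_k^\top T_kx_k-u_k^\top A_ku_k\big)-2\sum_{k=1}^{K-1}x_{k+1}^\top B_ku_k,\tag{1}$$
and for every $k$ we have
$$A_k\succeq0,\qquad A_k+2B_k\succeq T_{k+1}.\tag{2}$$

**Lemma 1.** *If $Z(\gamma)\preceq0$, then $T_k\succeq0$ and $W_k^\top T_{k+1}W_k\preceq4T_k$ for all $k$. Moreover, $\kappa_{\rm sdp}(W)\le\prod_k\|W_k\|$.*

*Proof.* The diagonal blocks of (1) give $T_k\succeq W_k^\top A_kW_k\succeq0$, which also settles $k=K$. For $k<K$, evaluate (1) at $x_k=v$ and $x_{k+1}=u/2$, where $u=W_kv$, with all other layers zero. This gives
$$0\le v^\top T_kv-u^\top(A_k+B_k)u+\tfrac14u^\top T_{k+1}u,$$
and $A_k+B_k\succeq T_{k+1}/2$ by (2). For the last claim, use the QCs $t(u^2-x^2)$ with $T_k=\prod_{j\ge k}\|W_j\|^2I$. ∎

### B. Decompositions

A convex cone has a *$(d,p)$-lift* if it is a linear image of $\mathcal L\cap(\mathbb S^d_+)^p$ for some linear subspace $\mathcal L$. In other words, it is described by $p$ LMIs of size at most $d$ and any number of linear equations. Linear images of such a cone again have $(d,p)$-lifts.

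A *$(d,p)$-decomposition* is a cone $\mathcal C\subseteq\mathbb S_+^{N+1}$ with a $(d,p)$-lift. It certifies the gain
$$\kappa_{\mathcal C}(W)=\inf\{\kappa\ge0:\ -Z(\gamma)\in\mathcal C\text{ for some }\gamma\}\ \ge\ \kappa_{\rm sdp}(W).$$
For $K\ge3$, Chordal-DeepSDP is a $(3n+1,K-2)$-decomposition for which equality holds [1].

To model decompositions that depend on the weights, fix a period $K_0$. A *$b$-bit family* is a set of at most $2^{bK_0n^2}$ decompositions. The verifier sees the weights and may pick the best member. Thus $b$ is the number of bits per distinct weight used to specify the decomposition. The multipliers $\gamma$ and all auxiliary variables may depend on the weights without restriction.

Our lower bounds depend on $(d,p)$ only through the *effective block size*
$$D=d+d^{2/3}\ell+\ell\log^5\ell,\qquad \ell=3+\log(pdKn).\tag{3}$$
We have $D=O(d)$ whenever $\ell=O(d^{1/3})$. For linear and second-order cone programs, $d\le2$ and $D=O(\ell\log^5\ell)$.

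## III. Decomposing Wide Layers

We first construct a decomposition and then show that it is optimal. Let $2\le d\le n$, and partition $[n]$ into $r=\lceil n/\lfloor d/2\rfloor\rceil\le4n/d$ groups of size at most $d/2$. Let $\mathcal F\subseteq\mathbb S^n_+$ consist of the sums of positive semidefinite matrices that are each supported on two groups [7]. This cone has a $(d,\binom r2)$-lift and is invariant under diagonal congruence.

**Lemma 2.** *If $M\in\mathbb S^n$ and $\|M\|\le1$, then $\sqrt r\,I-M\in\mathcal F$.*

*Proof.* Let $M_{ij}$ be the blocks of $M$, and put $R_{ij}=(M_{ij}M_{ij}^\top)^{1/2}$. For $i<j$, the singular value decomposition shows that
$$\begin{bmatrix}R_{ij}&-M_{ij}\\-M_{ji}&R_{ji}\end{bmatrix}\succeq0 .$$
Subtracting these matrices from $\sqrt rI-M$ leaves a block-diagonal matrix whose $i$th block dominates $\sqrt rI-\sum_jR_{ij}$. The latter is positive semidefinite, because every unit vector $v$ satisfies $\sum_jv^\top R_{ij}v\le\sum_j\|M_{ji}v\|\le\sqrt r$. ∎

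**Theorem 1.** *Let $2\le d\le n$. The following hold with $p\le9K(n/d)^2$.*

*(a) There is one $(d,p)$-decomposition $\mathcal C$ such that every network satisfies*
$$\kappa_{\mathcal C}(W)\le(64n/d)^{K/4}\,\kappa_{\rm sdp}(W).$$

*(b) For each $b\ge0$ there is a $b$-bit family of $(d,p)$-decompositions in which every network of period $K_0$ has a member with*
$$\kappa_{\mathcal C}(W)\le\Big(C\max\{1,\,2^{-b}(n/d)^{1/4}\}\Big)^K\prod_k\|W_k\| .$$

*Proof.* With the QCs $t(u^2-x^2)$ and multipliers $T_k'$, the matrix $-Z$ is block diagonal. Its blocks are $T_k'-W_k^\top T_{k+1}'W_k$, followed by a zero.

(a) Let $\mathcal C$ require each of these blocks to lie in $\mathcal F$. Given a DeepSDP certificate for $\kappa$, put $T_k'=(4\sqrt r)^{K+1-k}T_k$. By Lemma 1, $W_k^\top T_{k+1}W_k=4T_k^{1/2}MT_k^{1/2}$ for some symmetric $M$ with $\|M\|\le1$. The $k$th block is thus a positive multiple of $T_k^{1/2}(\sqrt rI-M)T_k^{1/2}\in\mathcal F$. The certified gain is $(16r)^{K/4}\kappa$.

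(b) We may assume $b\le\log_2n$. Put $\varepsilon=3\cdot2^{-2bn/(n+1)}$. By the usual volume bound, $\{0\preceq M\preceq I\}$ has an $\varepsilon$-net in operator norm with at most $(3/\varepsilon)^{n(n+1)/2}=2^{bn^2}$ points. For each periodic sequence $(M_k)$ of net points, form the decomposition that requires block $k$ to lie in $\mathcal F+\mathbb R_+(I-M_k)$.

Given the weights, write $W_k^\top W_k=\|W_k\|^2(M_k+E_k)$ with $\|E_k\|\le\varepsilon$. Then
$$(1+\varepsilon\sqrt r)I-(M_k+E_k)=(I-M_k)+(\varepsilon\sqrt rI-E_k)$$
lies in the $k$th cone. So $T_k'=\prod_{j\ge k}(1+\varepsilon\sqrt r)\|W_j\|^2I$ is feasible. Finally, $\varepsilon\le12\cdot4^{-b}$. ∎

This construction uses no coupling between layers, so one might expect a more careful one to do much better. The obstruction is that a cone with small blocks is thin in most directions. For a multilinear polynomial $q$ on $\{\pm1\}^m$, let $q_\emptyset$ be its constant term and $\mathrm{coef}(q)$ the vector of its other coefficients.

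**Lemma 3.** *Let $m\le8Kn$. Let $\mathcal Q$ be a cone of multilinear polynomials of degree at most two that are nonnegative on $\{\pm1\}^m$, and suppose that $\mathcal Q$ has a $(d,p)$-lift. Put*
$$\psi(v)=\sup\{\langle v,\mathrm{coef}(q)\rangle:\ q\in\mathcal Q,\ q_\emptyset\le1\}.$$
*Then $\mathbb E\psi(g)\le C\sqrt D$ for a standard Gaussian vector $g$.*

For comparison, the Gaussian width bound of [19] for the positive semidefinite cone corresponds to $d\ell^2+\ell^3$ in place of $D$. We can now state our main result.

**Theorem 2.** *Fix a $b$-bit family of $(d,p)$-decompositions, and suppose that*
$$\lambda:=2^{-b}(cn/D)^{1/4}\ge1 .$$
*Let $W_1,\dots,W_{K_0}$ have independent $\mathcal N(0,1/n)$ entries, and repeat them periodically. With probability at least $1-3e^{-n/2}$, every member $\mathcal C$ of the family satisfies*
$$\kappa_{\mathcal C}(W)\ \ge\ \lambda^K\prod_k\|W_k\|\ \ge\ \lambda^K\kappa_{\rm sdp}(W).$$

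We prove Lemma 3 and Theorem 2 in Appendix A. The idea is that a certificate compresses the weights. After rescaling by the multipliers, a constant number of bits per weight determine the Gram matrix of each layer to relative accuracy $\sqrt{D/n}$. This confines the layer to a set of small volume. The Jacobians of the rescalings telescope along the network, leaving only a power of $\kappa$.

**Remark 1.** When $D=O(d)$, Theorems 1 and 2 agree up to a constant per layer. The two benchmarks are also comparable on Gaussian networks. Taking determinants in Lemma 1 gives $\kappa_{\rm sdp}\ge2^{-K}\prod_k|\det W_k|^{1/n}$, and $|\det W_k|^{1/n}$ concentrates around $e^{-1/2}$.

**Remark 2.** The LMI of LipSDP with diagonal multipliers [5] is (1) with $A_k=0$ and $2B_k=T_{k+1}$ for $k<K$. Theorem 2 therefore applies to its decompositions too, for arbitrary biases.

In summary, removing the loss takes $\frac14\log_2(n/D)-O(1)$ bits per weight. Choosing a partition for each distinct weight matrix uses only $b\le(\log_2n)/n$. Adding $o(n)$ directions per matrix at fixed precision uses $b=o(1)$.

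## IV. Other Abstractions

It is shown in [1] that further abstractions can be added to Chordal-DeepSDP without enlarging its blocks. This suggests compensating for small blocks with better abstractions. We now rule this out for all abstractions that are fixed before the weights are seen.

Treat $\zeta=(x_1,u_1,\dots,x_K,u_K)$ as free variables, and let
$$\mathcal G=\{\zeta:\ x_{k+1}=\max(u_k,0)\text{ for all }k<K\}.$$
A *$(d,p)$-scheme* is a cone $\mathcal K$ of polynomials of degree at most two in $\zeta$ that are nonnegative on $\mathcal G$, and that has a $(d,p)$-lift. It certifies $\kappa$ if some $q\in\mathcal K$ satisfies
$$q(\zeta)=\kappa^2\|x_1\|^2-\|u_K\|^2\quad\text{whenever }u_k=W_kx_k\text{ for all }k.\tag{4}$$
Let $\kappa_{\mathcal K}(W)$ be the infimum of the certified gains.

Each decomposition gives a scheme with $O(N)$ extra blocks of size two, which describe the neuron-wise QCs. Schemes also allow LMIs on the pre-activations, slope constraints between any two neurons, products of valid linear inequalities, and tractable parts of the copositive abstractions in [11], [12]. Condition (4) allows arbitrary affine multipliers on the equations $u_k=W_kx_k$.

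Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. We call $W_k=G_k\Pi/\sqrt n$ *centered Gaussian* if the $G_k$ are independent matrices with independent standard Gaussian entries.

**Theorem 3.** *Let $\mathcal K$ be a $(d,p)$-scheme with $D\le cn$. For centered Gaussian weights, with probability at least $0.9$,*
$$\kappa_{\mathcal K}(W)\ \ge\ (cn/D)^{K/4}\prod_k\|W_k\|\ \ge\ (cn/D)^{K/4}\kappa_{\rm sdp}(W).$$

The proof, in Appendix B, builds fictitious moments for the whole network. Layer $k$ receives a covariance of roughly the form $I+\theta(W_k^\top W_k-I)$, whose trace is amplified by a factor of order $\theta$ under $W_k$. This matrix is indefinite, but small blocks cannot detect that until $\theta$ reaches $\sqrt{n/D}$. The output covariance is again a multiple of the identity plus an undetectable fluctuation, so the amplification repeats.

By Theorem 1(a), the bound is tight when $D=O(d)$. For linear and second-order cone schemes, the loss stays exponential in $K$ until $pKn$ reaches $\exp(\Omega(n/\log^5n))$.

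## V. Discussion

Depth and width behave differently. Splitting the LMI along the depth is free [1], while splitting it across the width is paid for again at every layer. For unrolled dynamics, the loss multiplies the certified growth rate at each step, so a small-block certificate can diverge on a strongly contracting system.

These are bounds on formulations, and they do not bound running time. A verifier that computes $\|W_k\|$ outside the SDP uses the dense inequality $W_k^\top W_k\preceq\|W_k\|^2I$, which depends on all the weights. Theorem 2 shows that some dense information of this kind is necessary. This gives a reason for designs such as SDP-CROWN [14], which bring in norm bounds on whole layers.

Several cases remain open. Our constants are not optimized, so we say nothing about $d=n/2$ or about small widths. Theorem 2 allows adaptation and Theorem 3 allows general abstractions, but we do not treat both at once. We also do not cover certificates of higher degree. Finally, we study the global gain. On a bounded input set, accurate interval bounds for the hidden neurons may interrupt the compounding.

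## VI. Conclusion

Reducing the LMIs of DeepSDP from the width $n$ to size $d$ costs $\Theta((n/d)^{1/4})$ per layer in the worst case, throughout the range $D=O(d)$. Auxiliary variables and weight-independent quadratic abstractions do not change this order. Adapting the decomposition to the weights saves a factor of two per layer for each bit per weight.

## Appendix A. Proofs of Section III

We use the following standard facts [26]–[29]. Here $g,g'$ are independent standard Gaussian vectors, and $\|\cdot\|_q$ is the Gaussian $L^q$ norm. We write $h^{=l}$ for the Hermite component of $h$ of degree $l$, and $\mathsf N_\rho h=\sum_l\rho^lh^{=l}$ for the noise operator.

- **(F1) Concentration.** If $\mathbb P(g\in S)\ge\frac12$, then $\mathbb P(\mathrm{dist}(g,S)>t)\le e^{-t^2/2}$. A $1$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A standard Gaussian $n\times n$ matrix has expected norm at most $2\sqrt n$.
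- **(F2) Sudakov.** If $\mathbb E\sup_{v\in S}\langle g,v\rangle\le w$, then $S$ can be partitioned into at most $\exp(Cw^2/\varepsilon^2)$ sets of diameter at most $\varepsilon$.
- **(F3) Hypercontractivity.** For $\eta,\rho\in(0,1]$ and $q\ge2$,
$$\|\mathsf N_\rho h\|_{1+\eta}\le\|h\|_{1+\rho^2\eta},\qquad\|h^{=l}\|_2\le\eta^{-l/2}\|h\|_{1+\eta},\qquad\|h^{=l}\|_q\le q^{l/2}\|h^{=l}\|_2 .$$
- **(F4) Maurey–Pisier.** For a polynomial map $F$ and a convex function $\Psi$, we have $\mathbb E\Psi(F(g)-\mathbb EF)\le\mathbb E\Psi(\frac\pi2F'(g)g')$.
- **(F5) Wishart.** The map $U\mapsto M=U^\top U$ carries Lebesgue measure on $\mathbb R^{n\times n}$ to $c_n(\det M)^{-1/2}\prod_{i\le j}dM_{ij}$, where $c_n=\pi^{n(n+1)/4}/\prod_{j=1}^n\Gamma(j/2)\le(C/n)^{n^2/4}$.

### 1. Results for Theorem 2

*Proof of Theorem 2.* Put $\kappa=(3\lambda)^K$. Since $\lambda\ge1$, taking $c\le1$ gives $\log K\le\ell\le D\le n$.

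Apply (F1) to the average of $\|W_1\|,\dots,\|W_{K_0}\|$. With the AM–GM inequality, this gives
$$\mathbb P\Big(\prod_k\|W_k\|>3^K\Big)\le e^{-n/2}.\tag{5}$$
Let $\mathcal E$ be the event that all weights have absolute value at least $e^{-5n}$. It fails with probability at most $Kn^{5/2}e^{-5n}\le e^{-n}$.

It suffices to prove, for each fixed decomposition $\mathcal C$, that
$$\mathbb P\big(\mathcal E\text{ and }\kappa_{\mathcal C}(W)<\kappa\big)\le\big(C\lambda(D/n)^{1/4}\big)^{K_0n^2}.\tag{6}$$
Indeed, summing (6) over the family gives $(Cc^{1/4})^{K_0n^2}$, which is at most $e^{-n}$ for small $c$.

Suppose that $\mathcal E$ holds and that $-Z(\gamma)\in\mathcal C$ with $T_1\preceq\kappa^2I$. Lemma 1 gives $e^{-10n}(T_{k+1})_{ii}\le4(T_k)_{jj}$ for all $i,j,k$. Since $T_{K+1}=I$ and $\kappa\le(3n)^K$, every diagonal entry of every $T_k$ lies in $[e^{-CKn},e^{CKn}]$.

Set $\hat T_1=\kappa^2I$. For $k>1$, obtain $\hat T_k$ by rounding the diagonal entries of $T_k$ up to powers of two. The ratios $r_k=\det\hat T_k/\det\hat T_{k+1}$ have product $\kappa^{2n}$. Hence their product over one of the $K/K_0$ periods is at most $(3\lambda)^{2nK_0}$. The number of choices for this period and its matrices $\hat T_k$ is at most
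$$K(CKn)^{(K_0+1)n}\le C^{K_0n^2}.$$

Fix one choice. By Lemma 4, each $W_k$ in the period lies in a fixed set of volume at most $r_k^{n/2}(CD/n^3)^{n^2/4}$. These $K_0$ matrices are independent, and each has density at most $n^{n^2/2}$. The probability of this choice is therefore at most $(3\lambda)^{K_0n^2}(CD/n)^{K_0n^2/4}$. Summing over the choices proves (6). ∎

**Lemma 4.** *Fix a $(d,p)$-decomposition $\mathcal C$, a layer $k$, and positive diagonal matrices $\hat T_k,\hat T_{k+1}$. Consider all weights and multipliers with*
$$-Z(\gamma)\in\mathcal C,\qquad T_k\preceq\hat T_k,\qquad\tfrac12\hat T_{k+1}\preceq T_{k+1}\preceq\hat T_{k+1}.$$
*The matrices $W_k$ that occur lie in a set of volume at most*
$$(\det\hat T_k/\det\hat T_{k+1})^{n/2}\,(CD/n^3)^{n^2/4}.$$

*Proof.* Put $V=\hat T_{k+1}^{1/2}W_k\hat T_k^{-1/2}$. This change of variables accounts for the determinant factor, so it remains to bound the volume of the possible $V$. Put $\hat A=A_k\hat T_{k+1}^{-1}$ and $\hat B=B_k\hat T_{k+1}^{-1}$.

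*Step 1: covering the certificates.* For $X\in\mathcal C$, take the principal submatrix on layers $k,k+1$ and multiply it on both sides by $\mathrm{blockdiag}(\hat T_k,\hat T_{k+1})^{-1/2}$. Call the result $\hat X$. If $k=K$, use layer $K$ only.

The functions $y\mapsto y^\top\hat Xy$ on the cube form a cone with a $(d,p)$-lift. They have constant term $\mathrm{tr}\,\hat X$ and other coefficients $2\hat X_{ij}$. By Lemma 3, the set $\{\mathrm{off}(\hat X):X\in\mathcal C,\ \mathrm{tr}\,\hat X\le2n\}$ has Gaussian width at most $Cn\sqrt D$. By (F2), it splits into at most $e^{n^2}$ classes of Frobenius diameter at most $C\sqrt D$.

*Step 2: recovering a Gram matrix.* For $X=-Z(\gamma)$, formula (1) gives
$$\hat X=\begin{bmatrix}T_k\hat T_k^{-1}-V^\top\hat AV&-V^\top\hat B\\-\hat BV&*\end{bmatrix}\succeq0 .$$
Both diagonal blocks are at most $I$. Thus $\mathrm{tr}\,\hat X\le2n$, $\|V^\top\hat AV\|\le1$ and $\|\hat BV\|\le1$.

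Let $S=\hat A+\hat B^2$ and $U=S^{1/2}V$, so that
$$U^\top U=V^\top\hat AV+(\hat BV)^\top(\hat BV)\preceq2I .$$
Both $\mathrm{off}(V^\top\hat AV)$ and $\hat BV$ can be read from $\mathrm{off}(\hat X)$. Since $\|\hat BV\|\le1$, the matrix $\mathrm{off}(U^\top U)$ varies by at most $C\sqrt D$ within a class.

By (2), $\hat A+2\hat B\succeq I/2$. Hence
$$S\succeq\hat A+\tfrac12\hat B-\tfrac1{16}I\succeq\tfrac1{16}I.$$
Round each diagonal entry of $S$ down to the grid $\frac1{16}(1+1/n)^j$, $j=0,1,\dots$, and redefine $U$ accordingly. This preserves $U^\top U\preceq2I$ and changes $U^\top U$ by at most $2$ in Frobenius norm. So $U$ lies in one of at most $e^{n^2}$ fixed sets of the form
$$\{U:\ U^\top U\preceq2I,\ \|\mathrm{off}(U^\top U)-M_0\|_F\le C\sqrt D\}.\tag{7}$$

*Step 3: volume.* Apply (F5) to (7), and first fix the off-diagonal entries of $M$. The map from the diagonal of $M$ to its Cholesky pivots $s_1,\dots,s_n\in(0,2]$ is triangular with unit Jacobian, and $\det M=\prod_is_i$. Integrating over the diagonal therefore gives at most $(2\sqrt2)^n$.

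The off-diagonal entries lie in a ball of volume at most $(C\sqrt D/n)^{n(n-1)/2}\le(CD/n^2)^{n^2/4}$. So (7) has volume at most $(CD/n^3)^{n^2/4}$.

Finally, $V=S^{-1/2}U$ has Jacobian $(\det S)^{-n/2}$. Its sum over the grid is
$$\Big(\sum_{j\ge0}4^n(1+1/n)^{-jn/2}\Big)^n\le C^{n^2}.$$
Multiplying by the number of classes finishes the proof. ∎

### 2. Results for Lemma 3

Notation in this subsection is local. Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^m$, and write $t_-=\max(-t,0)$.

Fix a large even integer $L$ and a number $\tau>0$. Let $X_{ij}=\sqrt\tau g_{ij}$ for $i<j$, where the $g_{ij}$ are independent standard Gaussians. Define a random linear functional by
$$\Phi_X(h)=\mathbb E_\xi\Big[\exp\Big(\sum_{i<j}\big(X_{ij}\partial_i\partial_j-\tfrac\tau2\partial_i^2\partial_j^2\big)\Big)h^{\le L}(\xi)\Big],\tag{8}$$
where $h^{\le L}=\sum_{l\le L}h^{=l}$. The exponential acts on a polynomial, so it is a finite sum. We have $\Phi_X(1)=1$.

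Call $h$ *admissible* if $0\le h\le e^{L/16}$ and $\mathbb Eh(\xi)\le1$. Lemmas 5 and 6 below control $\Phi_X(h)$ for such functions.

*Proof of Lemma 3.* Replacing $q(y)$ by $q(y_0y)$ with a new variable $y_0$, we may assume that $q=q_\emptyset+\sum_{i<j}q_{ij}y_iy_j$ and $2\le m\le9Kn$. Then $pdm\le e^\ell$. Nonnegativity gives $|q_{ij}|\le q_\emptyset$. So $q\le m^2q_\emptyset$ and $0\le\psi(v)\le\sum|v_{ij}|$.

*Step 1: factorization.* Replace $(\mathbb S^d_+)^p$ by its smallest face containing the lift. This face is a product of positive semidefinite cones of orders at most $d$, and $\mathcal L$ meets its relative interior. Evaluation at $y$ is nonnegative on the lift. Conic duality therefore gives
$$q(y)=\sum_{k=1}^p\langle A_k(y),B_k(q)\rangle,\qquad A_k(y),B_k(q)\succeq0,\tag{9}$$
where $(B_k(q))_k$ is any preimage of $q$.

Restrict block $k$ to the span of the ranges of the $A_k(y)$, of dimension $d_k\le d$, and discard empty blocks. Let $\bar A_k$ maximize the determinant over the convex hull of the $A_k(y)$. First-order optimality gives $\mathrm{tr}(\bar A_k^{-1}A_k(y))\le d$, so $A_k(y)\preceq d\bar A_k$. By (9), we also have $\langle\bar A_k,B_k(q)\rangle\le m^2q_\emptyset$.

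Put $R=pdm^2\le e^{2\ell}$. After a congruence in each block, we may assume that $\mathbb E_yA_k(y)+(d/R)\bar A_k=I$. Then
$$\mathbb E_yA_k(y)\preceq I,\qquad A_k(y)\preceq RI,\qquad\sum_k\mathrm{tr}\,B_k(q)\le2q_\emptyset.\tag{10}$$

Extend $A_k$ multilinearly to $[-1,1]^m$, and put $F_k(\xi)=A_k(\sin\xi_1,\dots,\sin\xi_m)$. Multilinear extension averages over the cube. So $0\preceq F_k\preceq RI$, $\mathbb EF_k\preceq I$, and
$$q(\sin\xi)=\sum_k\langle F_k(\xi),B_k(q)\rangle.$$

*Step 2: all blocks are bounded below.* Choose
$$L=2\lceil C_1\ell\rceil,\qquad1/\tau=C_2(d+d^{2/3}L+L\log^5L),\qquad\Lambda=2e^{16\sqrt\tau L^{3/2}},$$
with large constants $C_1,C_2$. Note that $1/\tau\le CD$.

Let $\mathcal N_k$ consist of the points of the lattice $(\Lambda d_k)^{-1/2}\mathbb Z^{d_k}$ with norm at most $2$. Comparing volumes gives $|\mathcal N_k|\le(C\sqrt\Lambda)^d$. Since
$$d\sqrt\tau L^{3/2}=\tau^{-1}(\tau d^{2/3}L)^{3/2}\le C_2^{-3/2}\tau^{-1},$$
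we have $|\mathcal N_k|\le e^{1/(128\tau)}$ for large $C_2$.

Apply Lemma 5 to $v^\top F_kv/\|v\|^2$ for each nonzero $v\in\mathcal N_k$. Apply Lemma 6 to $\mathrm{tr}\,F_k/d_k$. Outside an event of probability $2pe^{-L}\le m^{-8}$, every matrix $M_k=\Phi_X(F_k)+I$ then satisfies
$$v^\top M_kv\ge0\quad(v\in\mathcal N_k),\qquad\mathrm{tr}\,M_k\le2\Lambda d_k .$$
In particular, its diagonal is nonnegative.

Given a unit vector $v$, round its coordinates independently and without bias to neighboring lattice values. The result $\tilde v$ lies in $\mathcal N_k$, and
$$0\le\mathbb E\,\tilde v^\top M_k\tilde v\le v^\top M_kv+\frac{\mathrm{tr}\,M_k}{4\Lambda d_k}.$$
Hence $\Phi_X(F_k)\succeq-2I$. By (10), $\Phi_X(q\circ\sin)\ge-4q_\emptyset$ for every $q\in\mathcal Q$. With $\Xi_{ij}=\Phi_X(\sin\xi_i\sin\xi_j)$, this says that $\psi(-\Xi)\le5$.

*Step 3: comparison with a Gaussian.* The $l$th derivative of $\sin$ has Gaussian mean $\pm e^{-1/2}$ for odd $l$, and mean zero for even $l$. The generating function of the Hermite polynomials $\mathrm{He}_l$ gives
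$$\Xi_{ij}=e^{-1}\sum_{l\le L/2,\ l\text{ odd}}\frac{\tau^{l/2}}{l!}\mathrm{He}_l(g_{ij}).$$
This has $L^2$ norm at most $1$. By Cauchy–Schwarz on the exceptional event, $\mathbb E\psi(-\Xi)\le5+m^2m^{-4}$.

The untruncated series equals $e^{-1-\tau/2}\sinh(\sqrt\tau g_{ij})$, and it differs from $\Xi_{ij}$ by at most $m^{-4}$ in $L^2$. By subadditivity and symmetry,
$$\mathbb E\psi(\sinh(\sqrt\tau g))\le C.$$

Condition on the magnitudes of the $g_{ij}$. The average of $\psi$ over the signs is convex and even in each magnitude, and hence nondecreasing in it. Since $|\sinh t|\ge|t|$, we conclude that $\mathbb E\psi(g)\le C/\sqrt\tau\le C\sqrt D$. ∎

**Lemma 5.** *There are constants $L_0,c_0$ with the following property. If $L\ge L_0$, $\tau\le c_0/(L\log^5L)$ and $h$ is admissible, then*
$$\mathbb P(\Phi_X(h)<-1)\le e^{-1/(64\tau)}.$$

*Proof. Step 1: the negative part is small.* Realize $X_{ij}$ as the value at time $\tau$ of independent Brownian motions $X_{ij}(t)$. Let $h_t$ be the polynomial inside the expectation in (8), with $(X(t),t)$ in place of $(X,\tau)$. Then
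$$dh_t=\sum_{i<j}\partial_i\partial_jh_t\,dX_{ij}(t).$$
Since $h_t$ has degree at most $L$, we have $\sum_{i<j}\|\partial_i\partial_jh_t\|_2^2\le L^2\|h_t\|_2^2$. It follows that
$$\mathbb E\|h_t\|_2^2\le S(t):=e^{L/8+tL^2}.$$

For $s\in[\frac12,1]$, define
$$G_{t,s}(y)=\mathbb E_\xi h_t(y+\sqrt{1-s}\,\xi),\qquad Y(t,s)=e^{L(1-s)}\,\mathbb E\big[G_{t,s}(y)_-^2\big],$$
where the last expectation is over $X(t)$ and $y\sim\mathcal N(0,sI)$. Put $Y^*(t)=\sup_sY(t,s)$.

By Jensen's inequality, $Y(t,s)\le e^{L(1-s)}S(t)$. So $Y^*$ is finite, and $Y(t,s)\le eS(t)$ when $1-s<1/L$.

At time zero, $G_{0,s}(\sqrt s\,\xi)$ differs from the nonnegative function $\mathsf N_{\sqrt s}h(\xi)$ by at most $s^{L/2}\|h\|_2$ in $L^2$. Hence $Y^*(0)\le e^{L/8}$.

Now let $1-s\ge1/L$. The function $x\mapsto x_-^2$ has a Lipschitz derivative, so Itô's formula gives
$$\partial_tY(t,s)\le e^{L(1-s)}\,\mathbb E\big[1_{G_{t,s}(y)<0}\,\|\nabla^2G_{t,s}(y)\|_F^2\big].$$
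Apply Lemma 7 with $P=h_t(y+\cdot)$ and $V=1-s$. In its notation, $P_v(\xi)=G_{t,s+v}(y+\sqrt v\,\xi)$, and this function has mean $G_{t,s}(y)$. When the mean is negative, $\|P_v\|_1\le2\|(P_v)_-\|_2$. Also, $y+\sqrt v\,\xi\sim\mathcal N(0,(s+v)I)$.

Square the bound of Lemma 7, replace its maximum by a sum, and take expectations. This gives
$$\partial_tY(t,s)\le CL^2r^4\Big(S(t)+\sum_{j=0}^rY(t,s+v_j)\Big),\qquad r=\lceil2\log_2L\rceil .$$
Combining the two ranges of $s$, we obtain
$$S(t)+Y^*(t)\le Ce^{L/8}+CL^2r^5\int_0^t(S+Y^*).$$
By Gronwall's inequality, $Y^*(\tau)\le Ce^{L/8+L/4}$ if $c_0$ is small. So $G:=G_{\tau,1/2}$ satisfies $\mathbb E[G(y)_-^2]\le Ce^{-L/8}\le\frac18$ for $L\ge L_0$. By Markov's inequality, the set
$$\mathcal S=\{X:\ \mathbb E_{y\sim\mathcal N(0,I/2)}\,G(y)_-^2\le\tfrac14\}$$
has probability at least $\frac12$.

*Step 2: enlarging $\mathcal S$.* Let $X\in\mathcal S$. Let $H$ be symmetric with zero diagonal and $\|H\|_F\le\frac14$.

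The mean of a polynomial $P$ under $\mathcal N(0,\Sigma)$ is $\exp(\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j)P$ evaluated at zero. All these operators commute, so
$$\Phi_{X+H}(h)=\mathbb E_{y\sim\mathcal N(0,\,I/2+H)}\,G(y),$$
where $G$ is built from $X$. The density of $\mathcal N(0,I/2+H)$ with respect to $\mathcal N(0,I/2)$ has squared $L^2$ norm $\det(I-4H^2)^{-1/2}\le2$. Cauchy–Schwarz now gives $\Phi_{X+H}(h)\ge-1$.

Thus $\Phi_X(h)\ge-1$ whenever $(X_{ij})_{i<j}$ is within distance $1/\sqrt{32}$ of $\mathcal S$. The claim follows from (F1). ∎

**Lemma 6.** *If $\tau L\le\frac14$ and $h$ is admissible, then*
$$\mathbb P\big(\Phi_X(h)>2e^{16\sqrt\tau L^{3/2}}\big)\le e^{-L}.$$

*Proof.* Let $\Phi_l$ be the Hermite component of $\Phi_X(h)$ of degree $l$ in the variables $g_{ij}$. Then $\Phi_0=\mathbb Eh\in[0,1]$, and $\Phi_l=0$ for $l>L/2$. For $1\le l\le L/2$, expanding (8) gives
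$$\|\Phi_l\|_2^2=\frac{\tau^l}{l!}\sum_{i_1<j_1,\dots,i_l<j_l}\big(\mathbb E\,\partial_{i_1}\partial_{j_1}\cdots\partial_{i_l}\partial_{j_l}h^{\le L}\big)^2\le\frac{\tau^l(2l)!}{2^l\,l!}\|h^{=2l}\|_2^2 .$$
By (F3) with $\eta=l/L$, we have $\|h^{=2l}\|_2\le(eL/l)^l$. Using $(2l)!\le(2l)^{2l}$, we get $\|\Phi_l\|_2^2\le(15\tau L^2)^l/l!$.

For $q\ge2$, (F3) and Cauchy–Schwarz give
$$\|\Phi_X(h)\|_q\le\sum_{l\ge0}\Big(\frac{(15q\tau L^2)^l}{l!}\Big)^{1/2}\le\sqrt2\,e^{15q\tau L^2}.$$
Take $q=(\tau L)^{-1/2}$, so that $q\tau L^2=L/q=\sqrt\tau L^{3/2}$. Markov's inequality for the $q$th moment finishes the proof. ∎

**Lemma 7.** *Let $P$ be a polynomial, let $L$ be large, and let $1/L\le V\le1$. For $0<v\le V$, put*
$$P_v(\xi)=\mathbb E_{\xi'}P(\sqrt v\,\xi+\sqrt{V-v}\,\xi').$$
*Let $r=\lceil2\log_2L\rceil$, $v_j=2^{-j}V$, and*
$$M=\max\Big\{e^{-LV/2}\|P_V\|_2,\ \max_{0\le j\le r}e^{-Lv_j/2}\|P_{v_j}\|_1\Big\}.$$
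*Then $\|\mathbb E(\nabla^2P)(\sqrt V\xi)\|_F\le CLr^2M$.*

*Proof.* We may assume $P\ne0$. Put $\eta=1/r$, $\vartheta=(1+\eta)/(2+\eta)$ and $a_j=\log(\|P_{v_j}\|_{1+\eta}/M)$.

We have $P_{v_{j+1}}=\mathsf N_{1/\sqrt2}P_{v_j}$. So (F3) and Hölder's inequality give
$$\|P_{v_{j+1}}\|_{1+\eta}\le\|P_{v_j}\|_{1+\eta/2}\le\|P_{v_j}\|_1^{1-\vartheta}\|P_{v_j}\|_{1+\eta}^{\vartheta}.$$
Thus $a_0\le Lv_0/2$ and $a_{j+1}\le(1-\vartheta)Lv_j/2+\vartheta a_j$. Since $2(1-\vartheta)\le1$ and $2\vartheta\le1+\eta$, induction gives
$$a_j\le(j+1)(1+\eta)^jLv_j/2\qquad(0\le j\le r).$$

Let $J$ be the first index with $Lv_J\le1/r$. Then $1\le J\le r$, $v_J>1/(2rL)$ and $a_J\le e$. By (F3),
$$\frac{v_J}{\sqrt2}\,\|\mathbb E(\nabla^2P)(\sqrt V\xi)\|_F=\|P_{v_J}^{=2}\|_2\le r\,\|P_{v_J}\|_{1+\eta}\le re^eM .$$
Dividing by $v_J$ proves the claim. ∎

## Appendix B. Proofs of Section IV

*Proof of Theorem 3.* Put $\theta=c_1\sqrt{n/D}$ for a small constant $c_1$, and take $c=c_1^2/81$. The assumption $D\le cn$ gives $\theta\ge1$ and $\log K\le n$, and it forces $n$ to be large.

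We use the normalized coordinates
$$\tilde u_k=\theta^{-k/2}u_k,\qquad\tilde x_k=\theta^{-(k-1)/2}x_k-\tfrac35\mathbf 1 .$$
Since $W_k\mathbf 1=0$, the equation $u_k=W_kx_k$ becomes $\tilde u_k=W_k\tilde x_k/\sqrt\theta$.

*Step 1: a reference distribution on $\mathcal G$.* Pair the coordinates of $u_k$ and $x_{k+1}$ into neurons for $k=0,\dots,K$. Here $u_0$ and $x_{K+1}$ are dummy variables, on which no $q\in\mathcal K$ depends.

For each neuron, independently, set $(\tilde u,\tilde x)=(\omega,\max(\omega,0)-\frac35)$ with $\omega$ uniform on $\{-2,\dots,2\}$. This distribution is supported on $\mathcal G$. Write $\mathbb E_0$ for its expectation. Then
$$\mathbb E_0\tilde u=\mathbb E_0\tilde x=0,\qquad\mathbb E_0\tilde u^2=2,\qquad\mathbb E_0\tilde x^2=\tfrac{16}{25},\qquad\mathbb E_0\tilde u\tilde x=1 .$$
Let $\Sigma_0$ be the resulting covariance matrix of $\tilde\zeta$.

The four functions $\tilde u,\ \tilde x,\ \tilde u^2-2,\ \tilde x^2-\frac{16}{25}$, together with $1$, form a basis of the functions on these five points. So there is an absolute constant $a\in(0,1)$ such that, for each $y\in\{\pm1\}^4$, some distribution of $\omega$ gives these four functions the means $ay_1,\dots,ay_4$.

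Give each neuron four such bits. For $q\in\mathcal K$, let $\bar q(y)$ be the expectation of $q$ under the corresponding product distribution. Then $\bar q$ is nonnegative, multilinear and of degree at most two in $4n(K+1)\le8Kn$ variables. Its constant term is $\mathbb E_0q$. The map $q\mapsto\bar q$ is linear, so Lemma 3 applies to its image. Let $\psi$ be the resulting function.

*Step 2: perturbing the covariance.* Let $Q$ be the symmetric matrix of the quadratic part of $q$ in the coordinates $\tilde\zeta$. On the five points,
$$\tilde u\tilde x-1=\big(\tilde x^2-\tfrac{16}{25}\big)+\tfrac65\tilde x-\tfrac35\tilde u .$$
Hence the coefficients of $\bar q$ include:

- $2a^2Q_{ij}$, for coordinates $i,j$ in different neurons;
- $aQ_{uu}$ and $a(Q_{xx}+2Q_{xu})$, on the third and fourth bits of each neuron $(u,x)$.

Call a symmetric matrix $\Delta$ *compatible* if $\Delta_{xx}=\Delta_{xu}$ for every hidden neuron $(u,x)$. For such $\Delta$, the list above gives $\langle Q,\Delta\rangle=\langle\mathrm{coef}(\bar q),\iota\Delta\rangle$, where $\iota$ is a fixed linear map of norm at most $a^{-2}$. If $\mathbb E_0q=0$, then $\bar q=0$. Therefore
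$$\mathbb E_0q+\langle Q,\Delta\rangle\ge\big(1-\psi(-\iota\Delta)\big)\,\mathbb E_0q\qquad(q\in\mathcal K).\tag{11}$$

*Step 3: moments that respect the weights.* Let $\nu=n/(n-1)$, so that $\mathbb E[\nu W_kW_k^\top]=I$. Let $\Lambda_1=0$, and let $\Lambda_{k+1}$ be the diagonal part of $\nu W_kW_k^\top-I$. Define a symmetric block-tridiagonal matrix $H$ by
$$H_{kk}=\tfrac{16}{25}I+\Lambda_k+\beta\,\mathrm{off}(W_k^\top W_k-\Pi),\qquad H_{k+1,k}=\nu\sqrt\theta\,W_k,$$
where the number $\beta$ is chosen below.

Let $J$ map $(\tilde x_k)_k$ to $\tilde\zeta$ by setting $\tilde u_k=W_k\tilde x_k/\sqrt\theta$. Define a linear functional on polynomials of degree at most two by
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}\tilde\zeta=0,\qquad\tilde{\mathbb E}\tilde\zeta\tilde\zeta^\top=JHJ^\top .$$
Then $\tilde{\mathbb E}q$ depends only on the restriction of $q$ to the subspace in (4). With $\Delta=JHJ^\top-\Sigma_0$, we have $\tilde{\mathbb E}q=\mathbb E_0q+\langle Q,\Delta\rangle$.

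Up to transposition, the nonzero blocks of $\Delta$ are as follows.

| Block | Value |
|---|---|
| $(x_k,x_k)$ | $\Lambda_k+\beta\,\mathrm{off}(W_k^\top W_k-\Pi)$ |
| $(x_{k+1},u_k)$ | $\nu W_kW_k^\top-I$ |
| $(u_k,u_k)$ | $W_kH_{kk}W_k^\top/\theta-2I$ |
| $(x_{k+1},x_k)$ | $\nu\sqrt\theta\,W_k$ |
| $(u_k,x_k)$ | $W_kH_{kk}/\sqrt\theta$ |
| $(u_{k+1},x_k)$ | $\nu W_{k+1}W_k$ |
| $(u_{k+1},u_k)$ | $\nu W_{k+1}W_kW_k^\top/\sqrt\theta$ |

The first two rows show that $\Delta$ is compatible, and both have mean zero over the weights. Each of the last four is odd in some weight matrix, so it has mean zero too.

For the third row, the law of $W_k$ is invariant under left multiplication by orthogonal matrices, and this leaves $H_{kk}$ unchanged. So the mean of this block is a multiple of $I$. Moreover,
$$\mathbb E\,\mathrm{tr}(W_kH_{kk}W_k^\top)=\tfrac{16}{25}(n-1)+\beta\sum_{i\ne j}\mathrm{Var}\big((W_k^\top W_k)_{ij}\big).$$
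Each variance equals $(\Pi_{ii}\Pi_{jj}+\Pi_{ij}^2)/n$, so their sum is at least $n/4$. We can thus choose $\beta\in[0,8\theta]$ to make the expected trace equal to $2\theta n$. With this choice, $\mathbb E\Delta=0$.

*Step 4: the scheme accepts these moments.* View $\Delta$ as a polynomial function of $G=(G_1,\dots,G_K)$. Each block has degree at most four and coefficients $O(\theta)$, and each $W_k$ enters boundedly many blocks. Taking diagonal or off-diagonal parts does not increase the Frobenius norm, and it at most doubles the operator norm. The product rule therefore bounds the derivative, as a map between Frobenius norms, by
$$\|\Delta'(G)\|\le C\theta n^{-1/2}\big(1+\max_k\|W_k\|\big)^3 .$$
By (F1) and $\log K\le n$, this gives $\mathbb E\|\Delta'(G)\|^2\le C\theta^2/n$.

Let $G'$ be an independent copy of $G$. Given $G$, the vector $\iota\Delta'(G)G'$ is a centered Gaussian with covariance at most $a^{-4}\|\Delta'(G)\|^2I$. By (F4), Jensen's inequality and Lemma 3,
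$$\mathbb E\psi(-\iota\Delta)\le C\,\mathbb E\|\Delta'(G)\|\cdot\mathbb E\psi(g)\le C\theta\sqrt{D/n}=Cc_1 .$$
For small $c_1$, Markov's inequality and (11) show that, with probability at least $0.97$, we have $\tilde{\mathbb E}q\ge0$ for all $q\in\mathcal K$.

*Step 5: the gain.* We have
$$\tilde{\mathbb E}\|x_1\|^2=\mathrm{tr}\,H_{11}+\tfrac9{25}n=n,\qquad\tilde{\mathbb E}\|u_K\|^2=\theta^K\big(2n+\mathrm{tr}\,\Delta_{u_Ku_K}\big).$$
The last trace has mean zero. By the Gaussian Poincaré inequality, its variance is at most $n\,\mathbb E\|\Delta'(G)\|^2\le Cc_1^2n$. So it is at least $-n$ with probability at least $0.97$.

On both events, applying $\tilde{\mathbb E}$ to a certificate (4) gives $\kappa^2n\ge\theta^Kn$. Centering does not increase norms, so (5) also gives $\prod_k\|W_k\|\le3^K$ with probability at least $0.97$. Altogether, with probability at least $0.9$,
$$\kappa_{\mathcal K}(W)\ge\theta^{K/2}\ge(\theta/9)^{K/2}\prod_k\|W_k\|=(cn/D)^{K/4}\prod_k\|W_k\| .$$
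Lemma 1 gives the comparison with $\kappa_{\rm sdp}$. ∎
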